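# Optimal Coresets for Fair and Capacitated Clustering in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weighted points are needed to preserve, within a factor $1\pm\varepsilon$, the cost of every clustering with $k$ centres and prescribed cluster contents. The data lie in $\mathbb R^d$ with $d$ fixed, they carry $\Gamma$ colours, and distances are raised to a power $z\ge1$. We prove that, up to logarithmic factors, the answer is $\Gamma k\,\varepsilon^{-\max\{z,\,2d/(d+3)\}}$. Fair $k$-median therefore has coresets that are subquadratic in $1/\varepsilon$ in every fixed dimension. Fair $k$-means has none, even on the line. The upper bound uses a two-layer stratification and a new result on local affine approximation of random convex functions.

## 1 Introduction

This paper is about compressing a data set for clustering problems in which points cannot simply go to their nearest centre. Capacitated clustering prescribes the mass of each cluster. Fair clustering gives each point one of $\Gamma$ colours and prescribes the mass of each colour in each cluster. A coreset is a weighted subset that preserves the optimal assignment cost for all centres and all such prescriptions.

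The first constructions for low dimension were geometric. Schmidt, Schwiegelshohn and Sohler [1] introduced fair coresets. Huang, Jiang and Vishnoi [2] obtained sizes $O(\Gamma k^2\varepsilon^{-d})$ for $k$-median ($z=1$) and $O(\Gamma k^3\varepsilon^{-d-1})$ for $k$-means ($z=2$).

Sampling removed the exponential dependence on $d$ [3, 4] and, recently, the superlinear dependence on $k$. For one colour and $z\in\{1,2\}$, Prabhu et al. [5] obtain $O(k\varepsilon^{-2}\log N)$ in $N$-point metrics and $\tilde O(k\varepsilon^{-2-2z})$ in Euclidean space. The paper [6] obtains $\tilde O(k\sqrt d\,\varepsilon^{-2})$ for Euclidean $k$-median. All bounds that we know for these problems are at least quadratic in $1/\varepsilon$ once $d\ge2$.

Low dimension is known to help for simpler objectives, such as a single median [7, 8] or a sum of hinge losses [9, 10]. Huang et al. [7] ask for the tight coreset size for $k$-median in small dimension. With constraints, this question has an additional difficulty. A capacity can send a few points of a cluster to a very distant centre, so the functions to be integrated are steep on small sets that depend on the query.

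**Contributions:** We determine the optimal size of constrained coresets for every fixed $d\ge1$ and real $z\ge1$, up to logarithmic factors.

- We prove the lower bounds $\Omega(\Gamma k\varepsilon^{-z})$ on the line and $\Omega(\Gamma k\varepsilon^{-2d/(d+3)})$ in $\mathbb R^d$. The factor $\Gamma$ is present although all colours share the same centres.
- We construct coresets that match the larger of the two. The substantial case is $z<2$, where the size falls below $\varepsilon^{-2}$. For fair $k$-median in the plane or in $\mathbb R^3$ it is $\tilde O(\Gamma k/\varepsilon)$.

Section 2 fixes notation, and Section 3 states the lower bounds. Section 4 describes the algorithm and the lemmas behind it. Section 5 contains the theorems. All proofs are in the Supplementary Material.

## 2 Setting

Measures on $\mathbb R^d$ are finitely supported, and $\mu(f)$ is the integral of $f$. For nonnegative measures of equal mass, let
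$$W(\mu,\gamma)=\min_\sigma\sum_{x,y}\sigma(x,y)|x-y|^z,$$
where $\sigma\ge0$ has marginals $\mu$ and $\gamma$. The quantity $W^{1/z}$ is the Wasserstein metric.

An *instance* is a family $(\mu_g)_{g\le\Gamma}$ of nonnegative measures. A *query* consists of $k$ centres in $\mathbb R^d$ and, for each colour $g$, a nonnegative measure $\gamma_g$ on these centres with the same mass as $\mu_g$. An *$\varepsilon$-coreset* is a family of nonnegative measures $\mu'_g$, each with the mass of $\mu_g$ and supported within the support of $\mu_g$, such that every query satisfies
$$\Big|\sum_gW(\mu'_g,\gamma_g)-\sum_gW(\mu_g,\gamma_g)\Big|\le\varepsilon\sum_gW(\mu_g,\gamma_g).$$
Its size is its total number of atoms. We write $S(\Gamma,k,\varepsilon)$ for the least size that suffices for all instances. Capacitated clustering is the case $\Gamma=1$.

A *potential* is a function
$$\phi(x)=\min_{i\le k}\big(|x-c_i|^z-\beta_i\big),$$
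given together with its centres $c_i$ and offsets $\beta_i\in\mathbb R$. Let $c(x)$ be a centre closest to $x$ among those that attain the minimum. Put $\mathrm{cost}_\mu(\phi)=\int|x-c(x)|^z\,d\mu$. For all $x,y$,
$$\phi(y)-\phi(x)\le|y-c(x)|^z-|x-c(x)|^z.\tag{1}$$
If $\gamma$ puts mass $\gamma^i$ on $c_i$, linear programming duality gives
$$W(\mu,\gamma)=\max_\beta\Big\{\mu(\phi)+\sum_i\gamma^i\beta_i\Big\}.\tag{2}$$
By complementary slackness, a maximizing potential has $\mathrm{cost}_\mu(\phi)\le W(\mu,\gamma)$.

The exponent of interest is
$$\alpha=\max\Big\{z,\ \frac{2d}{d+3}\Big\}.$$
The constants $K$ and $c$ are positive, depend only on $d$ and $z$, and may change between occurrences. Balls are closed.

## 3 Discussion of the optimal size

### 3.1 Two lower bounds

In both lemmas, $k\ge2$ and $\varepsilon$ is at most a constant $\varepsilon_0(d,z)>0$.

**Lemma 1.** *For $d\ge1$, we have $S(\Gamma,k,\varepsilon)\ge c\,\Gamma k\,\varepsilon^{-z}$.*

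The instance is a geometric progression, as in the bound $\Omega(k/\varepsilon)$ of [7] for unconstrained $k$-median. Capacities amplify the effect of a missing point, which raises the exponent to $z$.

**Lemma 2.** *For $d\ge2$, we have $S(\Gamma,k,\varepsilon)\ge c\,\Gamma k\,\varepsilon^{-2d/(d+3)}$.*

This exponent is known for zonoids and hinge losses [9, 10, 11]. Here, however, one pair of centres must defeat many colours at once. We therefore need a large error on average over pairs of centres. We obtain it by a determinant argument in the style of [12]. Both proofs are in Appendix A.

### 3.2 An intuition for the exponents

This subsection is heuristic and is not used later. Suppose that each cluster has $m$ points, and that we remove a constant fraction of them by exchanging weight inside small groups.

If the points fill a cube, the groups have diameter $h=m^{-1/d}$. An exchange that preserves affine functions makes an error of order $h$ where the potential has a kink, and a much smaller error elsewhere. About $mh$ groups meet a kink. Random signs then give a relative error of $h\sqrt{mh}/m=m^{-(d+3)/(2d)}$.

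If the points lie at $m$ different scales and have equal costs, a query can send one of them $m^{1/z}$ times farther away without changing the order of the total cost. Misplacing this point causes a relative error of $m^{-1/z}$.

The upper bound shows that no other arrangement is substantially worse than these two.

## 4 The algorithm

### 4.1 Algorithm REDUCE

We treat one colour at a time. We may assume $d\ge3$, since viewing a lower-dimensional instance in $\mathbb R^3$ only adds queries and leaves $\alpha=z$ unchanged.

Let $\mu$ have $N$ atoms with weights $w_x$, and put $m=N/k$. We write $\mathcal L$ for a factor of the form $K\log^KN$. The constant $K_*$ below is large and is fixed after all the others.

**Assumption 1.** *$N\ge3$ and $\eta_N:=K_*(k/N)^{1/\alpha}\log^{K_*}N\le1$.*

In particular, $m\ge K_*\log^{K_*}N$. Let $A$ be an optimal set of $k$ centres for the unconstrained problem, with cost $\Phi>0$. We call its elements *anchors*. Every query and every potential has cost at least $\Phi$. Define
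$$\theta=\frac{2\Phi}N,\qquad\rho_x=\Big(\frac\theta{w_x}\Big)^{1/z},\qquad t_x(\phi)=\frac{|x-c(x)|}{\rho_x},\qquad t_*=m^{1/z}.$$
Then
$$\theta\sum_xt_x^z=\mathrm{cost}_\mu(\phi).\tag{3}$$
An atom is *light* if it lies within distance $\rho_x$ of $A$. By Markov's inequality, at least $N/2$ atoms are light.

A *move* is a set $G$ of at most $d+3$ light atoms, together with a signed measure $\nu$ on $G$, such that
$$|x-y|\le8\max(\rho_x,\rho_y)\ \text{ for }x,y\in G,\qquad\nu(1)=0,\qquad\max_{x\in G}\frac{|\nu(\{x\})|}{w_x}=1.$$
Both $\mu+\nu$ and $\mu-\nu$ are nonnegative, and at least one of them has lost an atom. Put $t_G=\max_{x\in G}t_x$. The move is *tame* for $\phi$ if $t_G\le t_*$.

**Lemma 3.** *There is a constant $K_0$ such that $|\nu(\phi)|\le K_0\theta\max(1,t_G)^{z-1}$ for every move and every potential.*

**Lemma 4.** *Under Assumption 1, the potentials can be divided into at most $N^{Kk}$ types. Each type has a function $F$ on the light atoms such that $|\nu(\phi)-\nu(F)|\le K\theta/N$ whenever $\phi$ has that type and the move is tame for $\phi$.*

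These lemmas are proved in Appendix B. We index the types by $F$. In each type, fix a potential $\phi_F$ whose cost is at most twice the infimum over the type, and let $\lambda_F=\mathrm{cost}_\mu(\phi_F)/\Phi\ge1$. Let $\xi_F(\nu)$ be $\nu(F)$ clipped to $[-B,B]$, where $B=K_0\theta t_*^{z-1}$.

> **Algorithm REDUCE**
>
> **Input:** $\mu$ and $k$. Set $\zeta=(K_0\theta m^{1-1/\alpha})^{-1}$.
>
> **Initialize:** $\Delta=0$, and $s_F=0$ for all types $F$. All light atoms are unused.
>
> **While** at least $N/4$ light atoms are unused:
> 1. Let $\omega$ be the probability vector with $\omega_F\propto\cosh(\zeta s_F)$.
> 2. Choose a move $(G,\nu)$ on unused atoms that minimizes $\sum_F\omega_F\,\xi_F(\nu)^2/\lambda_F^2$.
> 3. Choose the sign of $\nu$ that minimizes $\sum_F\cosh\big(\zeta(s_F+\xi_F(\nu)/\lambda_F)\big)$.
> 4. Add $\xi_F(\nu)/\lambda_F$ to each $s_F$, add $\nu$ to $\Delta$, and mark $G$ as used.
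>
> **Output:** whichever of $\mu+\Delta$ and $\mu-\Delta$ has fewer atoms.

### 4.2 Existence of a move with small variance

Step 2 needs a group of points on which a random potential is almost affine. The following general result provides such groups.

Let $(\Omega,\pi)$ be a finite measure space, and write $\|\cdot\|$ for the norm of $L^2(\pi)$. A *configuration* is a finite family $(x_i,\ell_i)_{i\in I}$. Each $x_i\in\mathbb R^d$ is deterministic, and each $\ell_i$ is an affine function with coefficients in $L^2(\pi)$. Put
$$D_{ij}=\ell_i(x_i)-\ell_j(x_i).$$
The *spread* of $J\subseteq I$ is $\max_{i,j\in J}\|D_{ij}\|$. The configuration has *defect at most $\tau$* if $D_{ij}\ge-e_i-e_j$ for some functions $e_i\ge0$ with $\|e_i\|\le\tau$. For example, the tangents of a random convex function have defect zero, and the $D_{ij}$ are then its Bregman divergences.

**Lemma 5.** *For every $d\ge0$ there is $K_d\ge1$ with the following property. Every configuration in $\mathbb R^d$ with spread at most $a$ and defect at most $\tau$, where $0<\tau\le a$, has a subset $J$ of spread at most $K_d\tau$ with*
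$$|J|\ge K_d^{-1}(\tau/a)^{2d/3}|I|.$$

The points are arbitrary, and no bound is assumed on the norm of $\max_i|\nabla\ell_i|$. This is what allows for the steep regions created by capacities. The proof is in Appendix C. In Appendix D we deduce the next lemma.

**Lemma 6.** *Let Assumption 1 hold. Let $\pi$ be a finitely supported measure on potentials, with mass at most $1$ and $\int\mathrm{cost}_\mu(\phi)\,d\pi\le\Phi$. Then every set of at least $N/4$ light atoms contains a move such that*
$$\int t_G^z\,d\pi\le K,\qquad\int_{\{t_G\le t_*\}}\nu(\phi)^2\,d\pi\le\mathcal L\,\theta^2m^{1-2/\alpha}.$$

### 4.3 Remarks

**The two layers:** The proof of Lemma 6 first stratifies the atoms by weight and location. Any one potential varies nontrivially on only $O(k\log N)$ strata. The proof then picks a small sub-stratum adapted to the variation of the potentials under $\pi$. Coarse strata around a good solution are standard for coresets [13], and a second layer adapted to local variation is used for integration in [14].

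**Earlier techniques:** Weight exchanges that preserve affine functions come from the approximation of zonoids [9]. Selecting groups by reweighting follows Chazelle and Welzl [15], and the sign rule is Spencer's [16]. Dual arguments for capacitated coresets appear in [5]. One step of Lemma 5 uses the lifting $x\mapsto x+\nabla g(x)$ of Minty [17], which is closely related to Dudley's approximation of convex bodies [18].

## 5 Main results

### 5.1 One round of reduction

**Theorem 1.** *Under Assumption 1, REDUCE returns an $\eta_N$-coreset of $\mu$ with at most $\big(1-\frac1{8(d+3)}\big)N$ atoms.*

### 5.2 The optimal size

Repeating the reduction, and combining it with Lemmas 1 and 2, gives our main result.

**Theorem 2.** *Fix $d\ge1$ and a real $z\ge1$, and let $\alpha=\max\{z,2d/(d+3)\}$. For all $\Gamma\ge1$, $k\ge2$ and $0<\varepsilon\le\varepsilon_0(d,z)$,*
$$c\,\Gamma k\,\varepsilon^{-\alpha}\ \le\ S(\Gamma,k,\varepsilon)\ \le\ K\,\Gamma k\,\varepsilon^{-\alpha}\log^K(k/\varepsilon).$$

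Both theorems are proved in Appendix E.

### 5.3 Discussion

**Problems covered:** A coreset preserves every query, so it preserves the infimum over any family of queries. This covers upper and lower bounds on cluster sizes, and bounds on the proportion of each colour. Taking all the $\gamma_g$ equal covers Wasserstein barycentres with $k$ atoms.

**When dimension matters:** For $z<2$, the exponent equals $z$ up to dimension $3z/(2-z)$ and then increases towards $2$. For $z\ge2$, the line is already as hard as any fixed dimension. The upper bound is the easy part in that range, and it does not use Lemma 5.

**Limitations:** The bounds differ by a power of a logarithm, and this power depends on $d$ and $z$. REDUCE enumerates $N^{O(k)}$ types, so we do not obtain a running time polynomial in $k$. The lower bounds concern weighted instances and coresets supported on the data, as defined in Section 2.

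## Conclusion

In fixed dimension, the size of fair and capacitated coresets is governed by two obstructions: points spread over many scales, and points that fill a cube. The table compares our bounds with earlier ones, omitting logarithms. The bounds of [5, 6] are applied to each colour separately.

| | $k$-median | $k$-means |
|---|---|---|
| Upper bound [2] | $\Gamma k^2\varepsilon^{-d}$ | $\Gamma k^3\varepsilon^{-d-1}$ |
| Upper bound [5], Euclidean | $\Gamma k\varepsilon^{-4}$ | $\Gamma k\varepsilon^{-6}$ |
| Upper bound for $k$-median [6] | $\Gamma k\varepsilon^{-2}$ | |
| **Theorem 2, upper and lower** | $\Gamma k\varepsilon^{-\max\{1,2d/(d+3)\}}$ | $\Gamma k\varepsilon^{-2}$ |

A natural next question is whether the subquadratic sizes can be reached in polynomial time.

---

# Supplementary Material

## A Proof of Lemmas 1 and 2

**Step 0: Testing a coreset with potentials.** Let $(\mu'_g)$ be an $\varepsilon$-coreset with $\varepsilon\le1/2$. Let $(\phi_g)$ be potentials with common centres. We claim that
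$$-2\varepsilon\sum_g\mathrm{cost}_{\mu'_g}(\phi_g)\le\sum_g(\mu'_g-\mu_g)(\phi_g)\le\varepsilon\sum_g\mathrm{cost}_{\mu_g}(\phi_g).\tag{4}$$
Let $\gamma_g$ be the image of $\mu_g$ under the map $x\mapsto c(x)$ of $\phi_g$. Then $\phi_g$ is optimal in (2), and $W(\mu_g,\gamma_g)=\mathrm{cost}_{\mu_g}(\phi_g)$. Using the same potential for $\mu'_g$ gives
$$(\mu'_g-\mu_g)(\phi_g)\le W(\mu'_g,\gamma_g)-W(\mu_g,\gamma_g).$$
Summing over $g$ proves the right inequality. Exchanging the roles of the two families proves the left one, since $\varepsilon/(1-\varepsilon)\le2\varepsilon$.

Both instances have $\lfloor k/2\rfloor$ *sites*. Each pair of a site and a colour is a *cell*, and it holds a translate of one fixed weighted set of $n$ points. There are $M=\Gamma\lfloor k/2\rfloor$ cells.

We use at most two centres per site. Their relative positions and their offsets are bounded independently of the distances between sites. Placing the sites far apart therefore ensures that every atom is served at its own site. Below, coordinates are relative to the site, and sums over colours are implicit.

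**Step 1: The instance on the line.** Let $L=2n^{1/z}$ and $T=16(z+1)Ln$. A cell has atoms $T^i$ with weights $T^{-iz}$, for $1\le i\le n$. The potential $\phi^0(x)=|x|^z$ has $\mu(\phi^0)=Mn$. By (4),
$$\mu'(\phi^0)\le2Mn,\qquad(\mu'-\mu)(\phi^0)\ge-4\varepsilon Mn.$$

Suppose that the coreset has at most $Mn/2$ atoms. At each site, choose the index $i$ that is missing from the most colours. Call a cell *deficient* if it lacks the chosen atom. At least $M/2$ cells are deficient.

Add a centre at $LT^i$. The function $q(x)=|x|^z-|x-LT^i|^z$ is nondecreasing. In deficient cells, use the potential
$$\phi=\phi^0-u,\qquad u(x)=\big(q(x)-q(T^i/2)\big)_+.$$
In the other cells, choose the offset so that $\phi=\phi^0$ on the atoms, and put $u=0$. In a deficient cell:

- $u(T^j)=0$ for $j<i$;
- $u(T^i)\ge\frac12T^{iz}(L-1)^{z-1}\ge\frac12T^{iz}n^{1-1/z}$;
- $u(x)\le zx^{z-1}LT^i+(LT^i)^z\le x^z/(16n)$ for $x\ge T^{i+1}$.

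Hence $\mu(u)\ge\frac14Mn^{1-1/z}$ and $\mu'(u)\le M/8$. Also $\mathrm{cost}_\mu(\phi)\le M(L^z+n)$. Now (4) gives
$$\tfrac18Mn^{1-1/z}-4\varepsilon Mn\le\varepsilon(2^z+1)Mn.$$
This fails for $n=\lfloor c\varepsilon^{-z}\rfloor$ with $c$ small, which proves Lemma 1.

**Step 2: A well-conditioned family of tests.** Let $d\ge2$. For $e\in S^{d-1}$, $|x|\le1$ and a large constant $H$, put
$$f_e(x)=\frac{|x+He|^z-|x-He|^z}{2zH^{z-1}}.$$
With $V(y)=|y|^{z-2}y$, we have $\nabla f_e(x)=\frac12\big(V(e+x/H)+V(e-x/H)\big)$. As $H\to\infty$, this tends to $e$, together with all its derivatives in $e$, uniformly in $x$. We can therefore fix $H$ such that:

- $|f_e|\le2$ and $|\nabla f_e-e|\le1/(2\sqrt d)$ on the unit ball;
- for $x\ne y$, the function $\Theta(e)=(f_e(x)-f_e(y))/|x-y|$ has $C^{d+2}$ norm at most $K$ on the sphere, and $|\nabla\Theta|\ge1/2$ wherever $|\Theta|\le1/2$.

Take a nonzero $\chi\in C_c^\infty(-1,1)$ and put $\psi=\chi^{(d+1)}$. Let $h$ be small, and let $(e,b)$ be uniform on $S^{d-1}\times[-3,3]$. Define $v_x=\psi\big((f_e(x)-b)/h\big)$. Then
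$$\mathbb E\,v_xv_y=\frac h6\,\mathbb E_e\,R\Big(\frac{f_e(x)-f_e(y)}h\Big),\qquad R(t)=\int\psi(s+t)\psi(s)\,ds.$$
The function $R$ is the $(d+1)$-th derivative of a smooth function supported in $[-2,2]$. If $|x-y|\ge8h$, the integrand is supported in $\{|\Theta|\le1/4\}$. Integrating by parts $d+1$ times along $\nabla\Theta/|\nabla\Theta|^2$ gives
$$|\mathbb E\,v_xv_y|\le Kh\,(h/|x-y|)^{d+1}.$$

Let $X$ be the part of the grid $K_1h\mathbb Z^d$ in the unit ball, so that $n=|X|$ is of order $h^{-d}$. The matrix $\Sigma=(\mathbb E\,v_xv_y)_{x,y\in X}$ has diagonal entries $hR(0)/6$. For a large constant $K_1$, diagonal dominance gives $\Sigma\succeq chI$.

A matrix $\mathbf V$ whose $n$ rows are independent copies of $v$ satisfies $\mathbb E\det(\mathbf V)^2=n!\det\Sigma$. Fix a realization with $|\det\mathbf V|\ge(c\sqrt{nh})^n$, and let $e_1,\dots,e_n$ be its directions.

For each $e$, one partial derivative of $f_e$ is bounded away from zero on the ball. Every grid line in that direction thus contains at most $K$ points with $|f_e-b|\le h$. So each row of $\mathbf V$ has Euclidean norm at most $K\sqrt{nh}$.

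**Step 3: Choice of the weights.** Let $\mathcal W$ be the set of $w'\in\mathbb R_+^X$ with mass at most $8n$ and at most $n/2$ nonzero entries. The set $\mathcal B=\{y:\|\mathbf Vy\|_1\le n\sqrt{nh}\}$ has volume
$$\frac{(2n\sqrt{nh})^n}{n!\,|\det\mathbf V|}\le K^n.$$

Let $0<\delta<1$. Round the entries of $w'\in\mathcal W$ to neighbouring multiples of $\delta$, independently and without bias. The bound on the rows shows that some outcome $w''$ has $w'-w''\in K\delta\mathcal B$. Every outcome has mass at most $9n$ and at most $n/2$ nonzero entries. There are at most $K^n\delta^{-n/2}$ such vectors.

It follows that $\mathcal W+\delta\mathcal B$ has volume at most $K^n\delta^{n/2}$. This is less than $1$ for a small constant $\delta$. Choose $w\in[1,2]^X$ outside this set, so that $\|\mathbf V(w-w')\|_1>\delta n\sqrt{nh}$ for all $w'\in\mathcal W$. The identity
$$\psi\Big(\frac{t-b}h\Big)=h^{-2}\int(t-b')_+\,\psi''\Big(\frac{b'-b}h\Big)db'$$
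then gives, for all $w'\in\mathcal W$,
$$\frac1n\sum_{l=1}^n\max_{|b|\le4}\Big|\sum_{x\in X}(w_x-w'_x)\big(f_{e_l}(x)-b\big)_+\Big|\ge c\sqrt{nh^3}.\tag{5}$$

**Step 4: Summing over cells.** Put $(X,w)$ in every cell, and suppose that the coreset has at most $Mn/8$ atoms. Its total mass is at most $2Mn$. By Markov's inequality, its weights belong to $\mathcal W$ in at least $M/2$ cells.

By averaging, we can choose one direction $e=e_l$ per site so that the maxima in (5) sum to at least $cM\sqrt{nh^3}$ over all cells. Place the centres of the site at $\pm He$. Each colour may use its own $b\in[-4,4]$ in the potential
$$|x+He|^z-2zH^{z-1}\big(f_e(x)-b\big)_+.$$
The last term vanishes for $b=4$.

First choose $b$ in every cell to maximize the signed error, and then choose it to minimize the signed error. The two total errors differ by at least $cM\sqrt{nh^3}$. By (4), each has absolute value at most $4\varepsilon(H+1)^zMn$. Hence $\varepsilon\ge ch^{(d+3)/2}$. This fails when $h$ is a large constant times $\varepsilon^{2/(d+3)}$, which proves Lemma 2. ∎

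## B Proof of Lemmas 3 and 4

**Step 1: Size of a move.** Let $x_0$ be a heaviest atom of $G$. For $x\in G$, we have $\rho_{x_0}\le\rho_x$ and $|x-x_0|\le8\rho_x$. Applying (1) in both directions gives
$$|\phi(x)-\phi(x_0)|\le z|x-x_0|\big(|x-x_0|+t_G\rho_x\big)^{z-1}\le K\rho_x^z\max(1,t_G)^{z-1}.\tag{6}$$
Since $\nu(1)=0$, every function $f$ satisfies
$$|\nu(f)|\le\theta\sum_{x\in G}\rho_x^{-z}|f(x)-f(x_0)|.\tag{7}$$
Together, these inequalities prove Lemma 3.

**Step 2: Rounding the centres.** For each light atom $x$, fix an $N^{-z}\rho_x$-net of the ball $B(x,t_*\rho_x)$ with at most $N^K$ points.

A centre $c_i$ that lies in none of these balls gets an empty label. Otherwise, let $y_i$ minimize $\rho_x$ among the balls that contain $c_i$, and let $\tilde c_i$ be the nearest point of the corresponding net. The label of $c_i$ is $(y_i,\tilde c_i)$. There are at most $N^{Kk}$ labellings.

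The labels determine the sets
$$I(x)=\{i:\ c_i\text{ has a nonempty label},\ \rho_{y_i}\le\rho_x,\ |x-\tilde c_i|\le2t_*\rho_x\}.$$
Put $\tilde\phi(x)=\min_{i\in I(x)}(|x-\tilde c_i|^z-\beta_i)$, and $\tilde\phi(x)=0$ if $I(x)$ is empty.

For $i\in I(x)$, rounding changes $|x-c_i|^z$ by at most $z(3t_*)^{z-1}N^{-z}\rho_x^z\le K\rho_x^z/N$. If $t_x\le t_*$, the index of $c(x)$ belongs to $I(x)$. Therefore
$$|\tilde\phi(x)-\phi(x)|\le K\rho_x^z/N\quad\text{whenever }t_x\le t_*.\tag{8}$$

**Step 3: Classifying the offsets.** Fix a labelling. Consider the affine functions of $\beta\in\mathbb R^k$ given by
$$\big(|x-\tilde c_i|^z-\beta_i\big)-\big(|y-\tilde c_j|^z-\beta_j\big)-l\rho_x^z/N,$$
where $x,y$ are light, $i\in I(x)$, $j\in I(y)$, and $l$ is an integer with $|l|\le N^{z+2}$. There are at most $N^K$ of them. A family of $p$ affine functions on $\mathbb R^k$ has at most $(2p+1)^k$ sign patterns, so there are at most $N^{Kk}$ patterns.

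A type is a labelling together with a sign pattern. Let $F$ be the function $\tilde\phi$ of one potential of that type.

The signs with $x=y$ and $l=0$ determine the minimizing indices in $\tilde\phi(x)$. The other signs then determine $\tilde\phi(x)-\tilde\phi(y)$ to within $\rho_x^z/N$, provided that $I(x)$ and $I(y)$ are nonempty and the difference is at most $N^{z+1}\rho_x^z$ in absolute value.

For a tame move, (6) and (8) show that these conditions hold for $x\in G$ and $y=x_0$. Thus $\phi(x)-\phi(x_0)$ and $F(x)-F(x_0)$ differ by at most $K\rho_x^z/N$. Lemma 4 follows from (7). ∎

## C Proof of Lemma 5

We use three classical facts.

- **John's theorem.** After an affine map, a convex body in $\mathbb R^d$ lies between $B(0,1)$ and $B(0,d)$.
- **The centroid inequality.** If a compact convex set in $\mathbb R^d$ contains $q$ and has centroid $p$ in its affine hull, then it contains $p-(q-p)/d$.
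- **Approximate subgradients** [19, Chapter XI]. Let $f$ be finite and convex, and let $\delta>0$. The set $\partial_\delta f(x)=\{q:f(y)\ge f(x)+\langle q,y-x\rangle-\delta\ \text{for all }y\}$ is nonempty, compact and convex, and
$$\max_{q\in\partial_\delta f(x)}\langle q,v\rangle=\inf_{t>0}\frac{f(x+tv)-f(x)+\delta}t.\tag{9}$$

We also use the identity
$$D_{ij}+D_{ji}=\langle\nabla\ell_i-\nabla\ell_j,\,x_i-x_j\rangle.\tag{10}$$

**Step 0: Reduction to an alternative.** We argue by induction on $d$. If $d=0$, then $D_{ij}=-D_{ji}$. Hence $|D_{ij}|\le e_i+e_j$, and $J=I$ works.

Let $d\ge1$. We will find constants $0<\sigma\le a_1\le1/2$ such that every configuration with spread at most $1$ and defect at most $\tau\le\sigma$ has a subset $J$ with one of the following properties:

- (a) $|J|\ge c\tau^{2d/3}|I|$, and the spread of $J$ is at most $K\tau$;
- (b) $|J|\ge a_1^{2d/3}|I|$, and the spread of $J$ is at most $a_1$.

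This implies the lemma. Scale so that $a=1$. After $j$ uses of (b), we have a subset of relative size at least $a_1^{2dj/3}$ and spread at most $a_1^j$, with $a_1^j\ge\tau$. If $\tau>\sigma a_1^j$, this subset suffices. Otherwise, divide the functions by $a_1^j$ and apply the alternative again. An occurrence of (a) finishes the proof.

**Step 1: Normalization.** If the points lie in a hyperplane, the induction hypothesis gives (a). Otherwise, apply an affine map so that $P=\operatorname{conv}\{x_i\}$ lies between $B(0,1)$ and $B(0,d)$. Fix an index $i_0$ and subtract $\ell_{i_0}$ from every $\ell_j$. Neither operation changes the $D_{ij}$.

Now $\ell_j(x_i)=D_{ii_0}-D_{ij}$, so $\|\ell_j(y)\|\le2$ for all $y\in P$. In particular, every partial derivative of $\ell_j$ has norm at most $2$.

Call $i$ *interior* if $B(x_i,\sigma)\subseteq P$.

**Step 2: At least half of the indices are not interior.** We prove (b). No constant in this step depends on $\sigma$, which is chosen at the end of the step.

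Each non-interior $i$ has a unit vector $n_i$ with $\langle n_i,y-x_i\rangle\le\sigma$ for all $y\in P$. After permuting and reflecting coordinates, a constant fraction of these vectors have last coordinate at most $-1/\sqrt d$. We keep only those indices, and write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R$.

The hyperplane through $x_i$ normal to $n_i$ is the graph of an affine function $f_i$ with $|\nabla f_i|\le\sqrt d$. It satisfies
$$E_{ij}:=f_i(x_i')-f_j(x_i')=x_i''-f_j(x_i')\ge-\sqrt d\,\sigma.$$

Let $\vartheta\in(0,1)$ be a small constant. Say that $J$ has *level $b$* if $\|D_{ij}\|\le b$ and $|E_{ij}|\le\vartheta b$ for all $i,j\in J$. Restricting to a set of diameter $\vartheta/(2\sqrt d)$ gives a subset of level $1$ and relative size at least $c(\vartheta)>0$.

Suppose that $J$ has level $b$ and that $\sigma\le\vartheta^2b$. Fix $j_0\in J$ and define $\ell'_i(y')=\ell_i(y',f_{j_0}(y'))$. The divergences of the configuration $(x'_i,\ell'_i)$ are
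$$D'_{ij}=D_{ij}-E_{ij_0}(\partial_d\ell_i-\partial_d\ell_j).$$
Hence $|D'_{ij}-D_{ij}|\le\vartheta b\,(|\partial_d\ell_i|+|\partial_d\ell_j|)$. We now have two configurations on the points $x'_i\in\mathbb R^{d-1}$:

- the functions $\ell'_i/b$, with spread at most $5$ and defect at most $3\vartheta$;
- the deterministic functions $f_i/(\vartheta b)$, with spread at most $1$ and defect at most $\sqrt d\,\vartheta$.

Combine them by adding to $\Omega$ an atom of mass $1$ that carries the second one. The induction hypothesis gives a subset of $J$ with relative size at least $K_1^{-1}\vartheta^{2(d-1)/3}$ and level $K_1\vartheta b$. Here $K_1$ depends only on $d$.

Fix $\vartheta$ so small that $\lambda=K_1\vartheta\le1/2$ and $K_1^{-1}\vartheta^{2(d-1)/3}\ge\lambda^{(2d-1)/3}$. After $r$ repetitions, the level is $\lambda^r$ and the relative size is at least $c(\vartheta)\lambda^{r(2d-1)/3}$. For a large constant $r$, this is at least $\lambda^{2dr/3}$. So (b) holds with $a_1=\lambda^r$ and $\sigma=\vartheta^2a_1$.

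**Step 3: At least half of the indices are interior.** We prove (a). There is a cube $U$ of side $\sigma/(5\sqrt d)$ that contains $x_i$ for at least $c|I|$ indices, and whose concentric dilate $5U$ lies in $P$.

Consider the random convex function $g=\max_j(\ell_j-e_j)$. The defect condition gives $g(x_i)\le\ell_i(x_i)+e_i$. Therefore
$$g(x_i+v)-g(x_i)\ge\langle\nabla\ell_i,v\rangle-2e_i\quad\text{for all }v.\tag{11}$$

The function $g+e_{i_0}$ is convex and nonnegative. Its norm is at most $3$ at each $x_i$, and hence at each point of $P$. On $5U$ it is bounded by the sum of its values at the vertices. It follows that $g$ is $\Lambda$-Lipschitz on $3U$ for some $\Lambda\ge0$ with $\|\Lambda\|\le K$. The function
$$\bar g=\int\Lambda g\,d\pi$$
is finite and convex on $\mathbb R^d$, and $K$-Lipschitz on $3U$.

Put $h=\tau^{2/3}$. For $x_i\in U$, let $p_i$ be the centroid of $\partial_{h^2}\bar g(x_i)$, so that $|p_i|\le K$. By the pigeonhole principle, there is a set $J$ of at least $ch^d|I|$ such indices whose points $x_i+p_i$ are within distance $h$ of one another.

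Fix $i,j\in J$, and write $v=x_i-x_j$ and $p=p_i-p_j$. All $q\in\partial_{h^2}\bar g(x_i)$ and $q'\in\partial_{h^2}\bar g(x_j)$ satisfy
$$\langle q-q',v\rangle\ge-2h^2.\tag{12}$$
Since $|v|^2+2\langle p,v\rangle\le|v+p|^2\le h^2$, we get $|v|^2\le5h^2$ and $\langle p,v\rangle\le h^2$.

By the centroid inequality, (12) also applies to $p_i-(q-p_i)/d$ and $p_j-(q'-p_j)/d$. This gives the upper bound
$$\langle q-q',v\rangle\le(3d+1)h^2.\tag{13}$$

For a convex function $f$, define
$$Z_{t,t'}(f)=\frac{f(x_i+tv)-f(x_i)}t+\frac{f(x_j-t'v)-f(x_j)}{t'}.$$
This quantity is nonnegative, and nondecreasing in $t$ and $t'$. By (9) and (13), there are $t,t'>0$ with
$$Z_{t,t'}(\bar g)+h^2/t+h^2/t'\le(3d+2)h^2.$$
Thus $t,t'\ge u:=1/(3d+2)$, and $Z_{u,u}(\bar g)\le Kh^2$.

Let $Z=Z_{u,u}(g)$. The four points involved lie in $3U$, so $0\le Z\le2\Lambda|v|$. Consequently,
$$\|Z\|^2\le2|v|\int\Lambda Z\,d\pi=2|v|\,Z_{u,u}(\bar g)\le Kh^3=K\tau^2.$$
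By (10) and (11), $D_{ij}+D_{ji}\le Z+2(e_i+e_j)/u$. Each summand on the left is at least $-e_i-e_j$. Hence $\|D_{ij}\|\le K\tau$, which proves (a) and the lemma. ∎

Potentials are concave only up to a quadratic term, so we need the following extension.

**Corollary 1.** *Let $d\ge1$ and $0<\tau\le1$. Suppose that $|x_i|\le1$, that $\||\nabla\ell_i|\|\le1$, and that*
$$D_{ij}\ge-\kappa_j|x_i-x_j|^2-e_j,$$
*where $\kappa_j,e_j\ge0$, $\|\kappa_j\|\le1$ and $\|e_j\|\le\tau$. Then some subset has spread at most $K\tau$ and relative size at least $c\,\tau^{2d/3}\log^{-K}(3/\tau)$.*

*Proof.* Add to $\Omega$ a disjoint copy of $S^{d-1}\times[-1,1]$ with the uniform probability measure. At a point $(e,b)$ of this copy, let $\ell_i$ be the tangent at $x_i$ of $y\mapsto(\langle e,y\rangle-b)_+$.

On the new part, $D_{ij}=|\langle e,x_i\rangle-b|$ if $b$ separates $\langle e,x_i\rangle$ from $\langle e,x_j\rangle$, and $D_{ij}=0$ otherwise. Its squared norm there is a constant times $|x_i-x_j|^3$. Together with (10), this shows that on the enlarged space
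$$c|x_i-x_j|^{3/2}\le\|D_{ij}\|\le K|x_i-x_j|+2\tau.\tag{14}$$

A set of spread at most $a$ therefore has diameter at most $Ka^{2/3}$, and so has defect at most $Ka^{4/3}+\tau$. Lemma 5 now gives a constant $K_2\ge2$ with the following property. If $K_2\max(a^{4/3},\tau)\le a'\le a$, such a set has a subset of spread at most $a'$ and relative size at least $c(a'/a)^{2d/3}$.

Let $a_0=K_2^{-12}$. If $\tau>a_0/(4K_2)$, take $J=I$. Otherwise, (14) gives a constant fraction of the indices with spread at most $a_0$. Starting from $a=a_0$, pass repeatedly to $a'=\max(a^{5/4},K_2\tau)$. We reach $K_2\tau$ after $O(\log\log(3/\tau))$ steps. The factors $(a'/a)^{2d/3}$ telescope, and the constants contribute a power of $\log(3/\tau)$. ∎

## D Proof of Lemma 6

**Step 0: Discarding costly atoms, and the case $z\ge2$.** By (3), $\sum_x\int t_x^z\,d\pi\le N/2$. The given set therefore has a subset $X$ of at least $N/8$ atoms with $\int t_x^z\,d\pi\le4$. Every move in $X$ satisfies the first inequality of the lemma.

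Let $z\ge2$. Two atoms of $X$ have the same nearest anchor, and they support a move. By Lemma 3,
$$\int_{\{t_G\le t_*\}}\nu(\phi)^2\,d\pi\le K\theta^2t_*^{z-2}\int\max(1,t_G)^z\,d\pi\le K\theta^2m^{1-2/z}.$$
This proves the lemma for $z\ge2$.

From now on, $1\le z<2$. For $x\in X$ and any set $\Omega$ of potentials, Hölder's inequality gives
$$\int_\Omega(1+t_x)^{2z-2}\,d\pi\le K\pi(\Omega)^{2/z-1}.\tag{15}$$

**Step 1: The coarse strata.** For each $r\in2^{\mathbb Z}$, fix a maximal $r$-separated subset $A_r$ of $A$. Assign each $x\in X$ with $r/2<\rho_x\le r$ to an anchor $a\in A_r$ within distance $2r$. The atoms assigned to a pair $(r,a)$ form a *stratum* $Q$, of size $n_Q$. Any two atoms assigned to the same anchor satisfy the distance condition of a move.

Fix a potential with set of centres $C$. Call $Q$ *active* if some $c\in C$ satisfies $r/N\le|c-a|\le2Nr$.

Join the points of $A\cup C$ that are at distance at most $u$, and let $\mathrm{cc}(u)$ be the number of connected components. At scale $r$, call the components for $u=r/N^2$ *fine*, and those for $u=2Nr$ *coarse*. A fine component has diameter less than $r/N$, because $2k\le N$.

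For active $Q$, let $j_Q\ge1$ be the number of fine components that meet $B(a,3r)$. For inactive $Q$, let $j_Q=0$.

Each component counted by $j_Q$ lies in the coarse component of $a$. That coarse component contains at least two fine ones, because $Q$ is active. Moreover, $A_r$ is $r$-separated, so a fine component is counted by at most $K$ strata of scale $r$. Therefore
$$\sum_{Q\text{ of scale }r}j_Q\le K\big(\mathrm{cc}(r/N^2)-\mathrm{cc}(2Nr)\big).$$
The function $\mathrm{cc}$ decreases by at most $2k$ in total, and each decrease is counted at $O(\log N)$ scales. With $p_Q=\int j_Q\,d\pi$, we obtain
$$\sum_Qp_Q\le Kk\log N,\qquad\pi(Q\text{ is active})\le p_Q.\tag{16}$$

**Step 2: Inactive strata.** Suppose that a move is tame, that its atoms lie in inactive strata with a common anchor $a$, and that $\nu(|\cdot-a|^z)=0$. We claim that
$$|\nu(\phi)|\le K\theta/N.\tag{17}$$

Let $x\in G$ have scale $r$. Tameness gives $|c(x)-a|\le2Nr$. Inactivity then gives $|c(x)-a|<r/N\le2\rho_x/N$.

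Let $x_0$ be a heaviest atom of $G$. For $y,y'\in\{x,x_0\}$, the values $|y-c(y')|^z$ and $|y-a|^z$ differ by at most $K\rho_x^z/N$. By (1), the values of $\phi-|\cdot-a|^z$ at $x$ and at $x_0$ differ by at most $K\rho_x^z/N$. Now (7) gives (17).

**Step 3: Many small strata.** Let $n_0=K_3\log^{K_3}N$, where the constant $K_3$ is fixed in Step 5. By Assumption 1, we may suppose that $m>64n_0$.

Suppose that half of $X$ lies in strata with $n_Q<n_0$. There are then at least $N/(16n_0)$ nonempty strata. By (16), at least half of them have $p_Q\le\mathcal L/m$. This is more than $2k$ strata, so three of them share an anchor $a$.

Take one atom from each of these three strata. They support a move that annihilates $1$ and $|\cdot-a|^z$. Use (17) when all three strata are inactive, and Lemma 3 with (15) otherwise. This gives
$$\int_{\{t_G\le t_*\}}\nu(\phi)^2\,d\pi\le K\theta^2N^{-2}+K\theta^2(\mathcal L/m)^{2/z-1}\le\mathcal L\theta^2m^{1-2/z},$$
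as required.

**Step 4: Refining a large stratum.** In the remaining case, (16) gives a stratum $Q$ with $n_Q\ge n_0$ and $p_Q\le Kn_Q(\log N)/m$.

Translate and rescale so that $a=0$ and $r=1$, and rescale the weights so that costs are unchanged. Then $Q\subseteq B(0,2)$ and $w_x\le4\theta$ on $Q$. Let $\Omega$ be the event that $Q$ is active, and let $\|\cdot\|$ denote the norm of $L^2(\Omega,\pi)$. Put
$$n=\min(n_Q,m),\qquad b^2=(n/m)^{2/z-1}\log^2N,\qquad s_0=\sqrt{n_0/n}\in[N^{-1/2},1].$$
By (15) and (16),
$$\pi(\Omega)\le K\frac nm\log N\le Kb^2,\qquad\|(1+t_x)^{z-1}\|\le Kb.\tag{18}$$

The function $|x-c|^z$ has unbounded curvature near $c$. We next find atoms for which this matters only rarely.

Go through the powers of two $s\in[s_0,2]$ in increasing order. While some ball of radius $s$ contains at least $ns^2/8$ remaining atoms of $Q$, remove these atoms as a *block* of radius $s$. At the end, fewer than $n/2\le n_Q/2$ atoms remain.

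Write $s(x)$ for the radius of the block of $x$. For every radius $u$ in the list, each ball of radius $u$ contains fewer than $nu^2/8$ atoms with $s(x)>u$.

Let $\delta_x=\max(|x-c(x)|,s_0)$. We claim that on $\Omega$,
$$\sum_{x\text{ in a block}}\Big(\frac{s(x)}{\delta_x}\Big)^2\le64n_Q+Kn\,j_Q\log N.\tag{19}$$
The terms with $\delta_x\ge s(x)/8$ account for the first summand. For any other term, let $u$ be the power of two in $[2\delta_x,4\delta_x)$. Then $s_0\le u<s(x)$, and the term is at most $64/u^2$.

In this case $c(x)\in B(0,3)$. Fix one point in each of the $j_Q$ fine components that meet this ball. The atom $x$ is within distance $\delta_x+1/N\le u$ of one of these points. So each $u$ accounts for at most $j_Qnu^2/8$ terms, and (19) follows.

The integral of (19) over $\Omega$ is at most $Kn_Q(n/m)\log^2N\le Kn_Qb^2$. By Markov's inequality, half of the atoms in blocks have $\|s(x)/\delta_x\|\le Kb$. Hence some block, of radius $s$, has a subset $Y$ with
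$$|Y|\ge ns^2/16,\qquad\|s/\delta_x\|\le Kb\ \text{ for all }x\in Y.\tag{20}$$

**Step 5: Choosing the sub-stratum.** The function $t\mapsto t^{z/2}$ is concave, so it lies below its tangent at $\delta_x^2$. Apply this to $|y-c(x)|^2$ in (1). With $q_x=z\delta_x^{z-2}(x-c(x))$, we get
$$\phi(y)\le\phi(x)+\langle q_x,y-x\rangle+\delta_x^{z-2}|y-x|^2+s_0.$$
Here $|q_x|\le K(1+t_x)^{z-1}$ and $\delta_x^{z-2}\le1+1/\delta_x$.

For $x\in Y$, define $\ell_x(y)=-\phi(x)-\langle q_x,y-x\rangle$. The last inequality reads
$$D_{yx}\ge-(1+1/\delta_x)|y-x|^2-s_0.$$

Put $\tau_*=\sqrt{n_0}\,n^{-3/(2d)}$. Since $d\ge3$, we have $\tau_*\ge s_0$. Map the ball of the block onto the unit ball, and divide the functions $\ell_x$ by $Kbs$. By (18) and (20), the hypotheses of Corollary 1 hold with $\tau=\min(1,\tau_*/s)$.

We obtain a subset of $Y$ whose spread, in the units of Step 4, is at most $Kb\tau_*$. Its size is at least
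$$\frac{c\,ns^2\min(1,\tau_*/s)^{2d/3}}{\log^KN}\ge\frac{c\,n_0}{\log^KN}.$$
Indeed, $ns^2\ge n_0$, and $ns^2(\tau_*/s)^{2d/3}=s^{2-2d/3}n_0^{d/3}\ge cn_0$. These constants do not depend on $K_3$. We can therefore fix $K_3$ so that the subset has at least $d+3$ atoms.

On $d+3$ of these atoms, choose a move that annihilates all affine functions and $|\cdot-a|^z$. For any $x\in G$, we have $\nu(\phi)=-\sum_y\nu(\{y\})D_{yx}$. Hence
$$\int_\Omega\nu(\phi)^2\,d\pi\le K\theta^2b^2\tau_*^2\le\mathcal L\theta^2\Big(\frac nm\Big)^{2/z-1}n^{-3/d}.$$
The right side is monotone in $n\in[1,m]$. It is thus at most
$$\mathcal L\theta^2\max\{m^{1-2/z},\,m^{-3/d}\}=\mathcal L\theta^2m^{1-2/\alpha}.$$
Outside $\Omega$, the bound (17) applies whenever the move is tame. This proves the lemma. ∎

## E Proof of Theorems 1 and 2

**Step 1: Balancing the types.** Let $\phi$ have type $F$. By Lemmas 3 and 4,
$$|\xi_F(\nu)-\nu(\phi)|\le\begin{cases}K\theta/N&\text{if }t_G\le t_*,\\ K\theta\,t_G^z/t_*&\text{otherwise.}\end{cases}\tag{21}$$

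At any iteration, let $\pi$ put mass $\omega_F/\lambda_F$ on $\phi_F$. This measure satisfies the hypotheses of Lemma 6. The move given by that lemma has $\pi(t_G>t_*)\le K/m$. Therefore
$$\sum_F\omega_F\frac{\xi_F(\nu)^2}{\lambda_F^2}\le2\int_{\{t_G\le t_*\}}\nu(\phi)^2\,d\pi+\frac{K\theta^2}{N^2}+\frac{KB^2}m\le\mathcal L\theta^2m^{1-2/\alpha}.$$
The move chosen by REDUCE does at least as well.

We have $\zeta B\le1$, and $\cosh u\le1+u^2$ for $|u|\le1$. Averaging over the two signs shows that the better sign multiplies $\sum_F\cosh(\zeta s_F)$ by at most
$$1+\zeta^2\mathcal L\theta^2m^{1-2/\alpha}\le1+\mathcal L/m.$$
This sum starts at no more than $N^{Kk}$, and there are at most $N$ iterations. At the end,
$$|s_F|\le\mathcal Lk/\zeta\le\mathcal L\,\Phi\,m^{-1/\alpha}\quad\text{for every }F.$$

Now sum (21) over the moves, which have disjoint sets $G$. Using (3) and $\lambda_F\Phi\le2\,\mathrm{cost}_\mu(\phi)$, we obtain
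$$|\Delta(\phi)|\le\eta\,\mathrm{cost}_\mu(\phi)\quad\text{for every potential }\phi,\qquad\eta=\mathcal Lm^{-1/\alpha}.\tag{22}$$

There are at least $N/(4(d+3))$ moves. Each removes an atom from at least one of $\mu+\Delta$ and $\mu-\Delta$, which gives the stated size. Since (22) is symmetric, we may assume that the output is $\mu+\Delta$.

**Step 2: From potentials to transport costs.** A potential that is optimal for $\mu+\Delta$ may have a very large cost on the removed atoms. We therefore apply (22) along a path.

Fix a query $\gamma$. For $0\le s\le1$, let $\mu_s=\mu+s\Delta$ and $f(s)=W(\mu_s,\gamma)$. By (2), $f$ is convex and piecewise linear. If $\phi_s$ is an optimal potential at $s$, then $\Delta(\phi_s)$ is a subgradient of $f$ at $s$.

Since $\mu_s\ge(1-s)\mu$, we have $f(s)>0$ for $s<1$. For almost every such $s$,
$$|f'(s)|\le\eta\,\mathrm{cost}_\mu(\phi_s)\le\frac\eta{1-s}\,\mathrm{cost}_{\mu_s}(\phi_s)\le\frac{\eta f(s)}{1-s}.$$
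Put $\delta=N^{-z}$. Integrating gives
$$\Big|\log\frac{f(1-\delta)}{f(0)}\Big|\le z\eta\log N.\tag{23}$$

To pass from $\mu_{1-\delta}$ to $\mu_1$, transport the negative part of each $\delta\nu$ onto its positive part. At most $\delta\min(w_x,w_y)$ units travel from $x$ to $y$, over a distance at most $8\max(\rho_x,\rho_y)$. Each move thus costs at most $K\delta\theta$, and
$$W(\mu_{1-\delta},\mu_1)\le K\delta\Phi\le K\delta f(0).$$
The triangle inequality for $W^{1/z}$ gives $|f(1)^{1/z}-f(1-\delta)^{1/z}|\le Kf(0)^{1/z}/N$.

Assumption 1 ensures that $z\eta\log N\le1$. With (23), we conclude that
$$|f(1)-f(0)|\le\mathcal Lm^{-1/\alpha}f(0)\le\eta_Nf(0)$$
when $K_*$ is large enough. This proves Theorem 1.

**Step 3: Iteration.** Let
$$N_1=k\big(K'\varepsilon^{-1}\log^{K_*}(k/\varepsilon)\big)^\alpha,$$
where $K'$ is a large constant. Apply REDUCE to one colour as long as it has more than $N_1$ atoms.

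For $u\ge1$, we have $\eta_{uN_1}\le K\eta_{N_1}u^{-1/(2\alpha)}$. The number of atoms decreases geometrically, so the errors of all rounds sum to at most $K\eta_{N_1}$. For $K'$ large, this sum is at most $\varepsilon/2$, and Assumption 1 holds in every round. The final measure therefore preserves every $W(\mu_g,\gamma_g)$ within a factor $1\pm\varepsilon$.

Doing this for each colour gives an $\varepsilon$-coreset with at most $\Gamma N_1$ atoms. This is the upper bound of Theorem 2. The lower bound follows from Lemmas 1 and 2. ∎
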